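# Exact Persistence Exponents for Kac Polynomials with Slowly Varying Coefficient Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the exponent of the probability that a generalized Kac polynomial of large even degree $n$ has no real root, when its i.i.d. coefficients have slowly varying tails. We assume that the two tails have limiting proportions, and that $\log|a_0|$ is attracted to the Gumbel law or to a Fréchet law of index $\beta>1$. For balanced tails the probability is $n^{-b+o(1)}$, with $b=1$ in the Gumbel case. In the Fréchet case there is a transition at $\beta_c=(5-\sqrt5)/2$: one has $b=2-\beta^{-1}-\sqrt{1-\beta^{-1}+\beta^{-2}}$ above $\beta_c$ and $b=\beta-1$ below. We also obtain the exponent of persistence with partial survival, and the lower branch of the large deviation function for the probability of exactly $k$ real roots, $k$ even. In the balanced Gumbel case, the Poissonian mean field formula of Schehr and Majumdar gives the exact exponent for $k\le\log n$.

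## I. Introduction

Persistence exponents of non-Markov processes are rarely known in closed form. A standard example is the exponent $\theta(d)$ of the heat equation in dimension $d$ with white noise initial data [1]. It is the rate at which the stationary Gaussian process with correlator $[\cosh(T/2)]^{-d/2}$ loses the property of having kept its sign. The value $\theta(2)=3/16$ was found by Poplavskyi and Schehr [2], see also [3, 4]. We know of no formula in any other dimension.

The same exponents appear in the study of the generalized Kac polynomials
$$K_n(x)=a_0+\sum_{i=1}^n i^{\kappa}a_ix^i,\qquad \kappa=\frac{d-2}{4},$$
where the $a_i$ are i.i.d. and real. Let $N_n$ be the number of distinct real roots, and put $q_k(n)=\mathbb P(N_n=k)$. Throughout, $n$ is even. For centered Gaussian coefficients, Schehr and Majumdar [5] obtained
$$q_0(n)=n^{-2(\theta(d)+\theta(2))+o(1)}.\tag{1}$$
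The case $d=2$ had been proved by Dembo, Poonen, Shao and Zeitouni [6], for centered coefficients with all moments. Dembo and Mukherjee [7] proved (1) for $d>0$, and Ghosal and Mukherjee [8] extended it to all centered nondegenerate laws of finite variance. Ref. [5] also proposed that the probability of $k$ roots has the form $n^{-\varphi(k/\log n)}$. It related $\varphi$ to persistence with partial survival [9], and approximated it by a mean field theory in which the roots are independent.

Heavy tails change the picture. The question was raised in [6], where simulations with Cauchy coefficients gave an exponent near $0.86$ instead of $3/4$. For $d=2$ and symmetric $\alpha$-stable coefficients, Logan and Shepp [10] showed that $\mathbb EN_n\sim c_\alpha\log n$, with $c_\alpha\to1$ as $\alpha\to0$. For a family of symmetric laws with tails of order $(\log x)^{-\beta}$, Shepp and Farahmand [11] found $\mathbb EN_n\sim\frac{2\beta-2}{2\beta-1}\log n$. The closest work to ours is that of Kabluchko and Zaporozhets [12], who described the roots for logarithmic tails through the concave majorant of a Poisson process. Refs. [10–12] concern means and limit laws, and do not give the decay rate of $q_0(n)$.

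Here we find the counterpart of (1) for slowly varying tails, with explicit exponents. Put $F(x)=\mathbb P(|a_0|>x)$.

**Assumption (A).** The function $F$ is positive and slowly varying at infinity, and $\mathbb P(a_0>x)/F(x)\to\omega\in[0,1]$. The variable $\log|a_0|$ is in the maximum domain of attraction of the extreme value law of index $\gamma\in[0,1)$.

For instance, $F(x)\sim(\log x)^{-\beta}$ with $\beta>1$ gives $\gamma=1/\beta$, and $F(x)\sim\exp(-(\log x)^{\nu})$ with $0<\nu<1$ gives $\gamma=0$. We call the tails *balanced* if $\omega=1/2$. For $z\ge0$ define
$$p(z)=\frac{1+z}{4}\Big(1+\sqrt{1-4\omega(1-\omega)(1-z^2)}\Big),$$
$$\Theta_0(z)=2-\gamma-\sqrt{\gamma^2+4(1-\gamma)p(z)},\qquad \Theta(z)=\min\Big\{\Theta_0(z),\frac{1-\gamma}{\gamma}\Big\},$$
with the conventions $1/0=\infty$ and $0^0=1$.

**Theorem 1.** *Assume (A), and let $d\in\mathbb R$ and $0\le z\le1$. As $n\to\infty$ through even integers, $\mathbb E\,z^{N_n}=n^{-\Theta(z)+o(1)}$. In particular $q_0(n)=n^{-b+o(1)}$, where*
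$$b=\min\Big\{2-\gamma-\sqrt{\gamma^2+2(1-\gamma)\max(\omega,1-\omega)},\ \frac{1-\gamma}{\gamma}\Big\}.$$

For balanced tails and $\beta=1/\gamma$, this reads
$$b=\begin{cases}1, & \gamma=0,\\[2pt] 2-\beta^{-1}-\sqrt{1-\beta^{-1}+\beta^{-2}}, & \beta\ge\beta_c=\frac{5-\sqrt5}{2},\\[2pt] \beta-1, & 1<\beta\le\beta_c.\end{cases}$$
Unlike the exponent in (1), it does not depend on $d$. Below $\beta_c$, it is attained by polynomials in which one huge coefficient removes the roots on both sides of the unit circle.

**Theorem 2.** *Assume (A), let $d\in\mathbb R$, and put $y_*=(1+4\omega(1-\omega))\frac{1-\gamma}{2-\gamma}$. Let $k_n\ge0$ be even integers with $k_n/\log n\to y\in[0,y_*]$. Then, for even $n\to\infty$,*
$$q_{k_n}(n)=n^{-\varphi(y)+o(1)},\qquad \varphi(y)=\sup_{0<z\le1}\,[\,y\log z+\Theta(z)\,].$$

For $\gamma=0$ and balanced tails, $\Theta(z)=1-z$. Hence $\varphi(y)=1-y+y\log y$ on $[0,1]$, which is the mean field function of [5].

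**Corollary 3.** *For every $d\in\mathbb R$ and $\varepsilon_0>0$ there is $\alpha_0>0$ with the following property. If the tails are balanced and $F$ is regularly varying of index $-\alpha$, with $0<\alpha<\alpha_0$, then $n^{-1-\varepsilon_0}\le q_0(n)\le n^{-1+\varepsilon_0}$ for all large even $n$.*

The paper is laid out as follows.

1. Section II treats the limiting object, the Newton polygon of a Poisson process. In II-A we find its renewal structure, which produces $\Theta_0$. In II-B we give two finite size estimates.
2. Section III treats the polynomials. In III-A we connect them with the Poisson process. In III-B we prove the upper bound, and in III-C the lower bound, which completes the proofs of the theorems. Corollary 3 is proved in III-D. Three computations are placed in Appendices A, B and C.
3. Section IV discusses what remains open.

Replacing $a_i$ by $-a_i$ if necessary, we assume from now on that $\omega\ge1/2$. The letters $c,C$ denote positive constants that do not depend on $n$.

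## II. The Newton polygon of a Poisson process

### A. Renewal structure and the exponent $\Theta_0$

Let $\psi(r)=(e^{\gamma r}-1)/\gamma$, with $\psi(r)=r$ if $\gamma=0$. Then $\psi(r+\zeta)-\psi(r)=e^{\gamma r}\psi(\zeta)$. Let $\Pi$ be the Poisson process of points $(s,Y)=(s,\psi(r))$, with $s>0$ and $r\in\mathbb R$, of intensity $e^{-r}\,ds\,dr$.

Each point carries an independent *mark*. This is a pair of independent signs, equal to $+$ with probabilities $\omega$ and $1/2$ respectively. They represent the signs of a monomial on the positive and the negative half-axis. The *count* of a sequence of marks is the total number of sign changes in the two coordinates.

Let $X_m$ be the count of $m$ independent marks. The transfer matrix of the first coordinate is $\begin{pmatrix}\omega&(1-\omega)z\\ \omega z&1-\omega\end{pmatrix}$, and that of the second is the same with $\omega=1/2$. The product of their largest eigenvalues is $p(z)\ge1/4$. Both matrices are self-adjoint with respect to the law of the sign, so
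$$\mathbb Ez^{X_m}\le4p(z)^m\quad(z\ge0),\qquad \mathbb Ez^{X_m}\asymp p(z)^m\quad(z>0).\tag{2}$$

We explore the concave majorant of $\Pi$ with a rotating line. This method, and the appearance of independent variables along the hull, go back to Groeneboom and Nagaev for homogeneous processes [13].

Fix a point $Z_0=(s_0,\psi(r_0))$ and a number $\tau_0\ge0$. Condition on there being no point of $\Pi$ to the right of $Z_0$ and above the line through $Z_0$ of slope $1/\tau_0$. For $\tau_0=0$ there is no conditioning. Let $Z_j=(s_j,\psi(r_j))$, $j\ge1$, be the successive vertices of the concave majorant of $Z_0$ and the points to its right. Let $1/\tau_j$ be the slope of $Z_{j-1}Z_j$.

**Lemma 1.** *The conditioning event has probability $\exp(-\tau_0e^{-(1-\gamma)r_0}/(1-\gamma))$. Given this event,*
$$r_j-r_{j-1}=\zeta_j,\qquad \tau_j-\tau_{j-1}=(1-\gamma)e^{(1-\gamma)r_{j-1}}E_j,$$
*where all the $E_j$ and $\zeta_j$ are independent, $E_j$ is standard exponential, and $\zeta_j$ has density $(1-\gamma)\psi(\zeta)e^{-\zeta}$ on $(0,\infty)$.*

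*Proof.* Describe a point above and to the right of $Z_{j-1}$ by $\zeta=r-r_{j-1}$ and by the inverse slope $\tau$ of the segment joining it to $Z_{j-1}$. Then $s=s_{j-1}+\tau e^{\gamma r_{j-1}}\psi(\zeta)$, and the intensity becomes the product measure
$$e^{-(1-\gamma)r_{j-1}}\,d\tau\cdot\psi(\zeta)e^{-\zeta}\,d\zeta .$$
The second factor has mass $1/(1-\gamma)$. The region $\tau>\tau_{j-1}$ has not been swept by the line in the previous steps. By the strong Markov property it carries an unconditioned Poisson process, and $Z_j$ is its point with the smallest $\tau$. All the assertions follow. ∎

An integration gives $\mathbb Ee^{\chi\zeta}=\frac{1-\gamma}{(1-\chi)(1-\gamma-\chi)}$ for $\chi<1-\gamma$. Therefore $\chi(z)=\Theta_0(z)/2$ is the unique solution of
$$p(z)\,\mathbb Ee^{\chi(z)\zeta}=1,\qquad \chi(z)<1-\gamma.\tag{3}$$
By (2), the strictly increasing function $x\mapsto\log p(e^x)$ is convex. Since $\log\mathbb Ee^{\chi\zeta}$ is increasing and strictly convex in $\chi$, the function $x\mapsto\Theta_0(e^x)$ is strictly concave. Thus
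$$y(z)=-z\Theta_0'(z)$$
is continuous and strictly increasing. One computes $y(0)=0$ and $y(1)=y_*$.

### B. Finite size estimates

Let $\ell\ge1$ and $H>0$. Consider the points of $\Pi$ with $1<s<e^\ell$, together with the two extra points $(1,\psi(H))$ and $(e^\ell,\psi(\ell+H))$. Let $\nu(\ell,H)$ be the number of points of $\Pi$ that strictly maximize $Y-vs$ over this collection for some $v>0$.

**Lemma 2.** *Let $0\le z<1$ and $0<\lambda<\chi(z)$. Then $\mathbb E\,p(z)^{\nu(\ell,H)}\le Ce^{-\lambda\ell}$, where $C$ does not depend on $\ell$.*

*Proof.* Write $p=p(z)$ and $\chi=\chi(z)$. Start the chain of Lemma 1 at $(1,\psi(H))$ with $\tau_0=0$, and let $J(\Pi)$ be the first $j$ with $r_j>\ell+H$. By (3), $p^je^{\chi(r_j-H)}$ is a nonnegative martingale. Hence $\mathbb Ep^{J(\Pi)}\le e^{-\chi\ell}$.

The region $R=\{e^\ell/2<s<e^\ell,\ r>\ell+H\}$ has mass $e^{-H}/2$. Form $\Pi'$ by adding to $\Pi$ one independent point drawn from the normalized intensity on $R$. The new point is higher than $(e^\ell,\psi(\ell+H))$ and lies to its left.

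Each of the vertices $Z_1,\dots,Z_{J(\Pi')-1}$ of $\Pi'$ strictly maximizes $Y-vs$ for some $v>0$, and is lower than the new point. It therefore lies to the left of the new point and is counted by $\nu(\ell,H)$. So $\nu(\ell,H)\ge J(\Pi')-1$.

By the Mecke formula [14], the law of $\Pi'$ has density $2e^H\#(\Pi\cap R)$ with respect to that of $\Pi$. All moments of this density are finite and independent of $\ell$. Hölder's inequality with exponent $\chi/\lambda$, and $p\le1$, give $\mathbb Ep^{J(\Pi')}\le C(\mathbb Ep^{J(\Pi)})^{\lambda/\chi}\le Ce^{-\lambda\ell}$. ∎

For the opposite bound, take two points $Z_0=(s_0,\psi(r_0))$ and $Z'=(s',\psi(r'))$, both marked $(+,+)$, with
$$s_0,\ s'e^{-\ell}\in[1,2],\qquad r_0,\ r'-\ell\in[3,4].\tag{4}$$
Form the concave majorant of $Z_0$, $Z'$ and the points of $\Pi$ with $s_0<s<s'$. Consider the event that all its slopes lie in $(e^{-(1-\gamma)\ell},1)$ and that the marks of its vertices have count $k$. Such a count is always even. Let $\pi(\ell,k)$ be the infimum of the probability of this event over all pairs satisfying (4).

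**Lemma 3.** *(i) There is an integer $\ell_0$ with $\pi(\ell_0,0)>0$ and $\pi(\ell_0,2)>0$.*

*(ii) For each $z\ge0$ there is a sequence of integer pairs $(\ell,k)$, with $k=0$ if $z=0$, along which*
$$\ell\to\infty,\qquad 2k/\ell\to y(z),\qquad z^k\pi(\ell,k)\ge e^{-\chi(z)\ell-o(\ell)}.$$

The proof is in Appendix A.

## III. Random polynomials

### A. Size of the coefficients and number of real roots

**Regular variation.** A law in a maximum domain of attraction is tail equivalent to a von Mises law [15]. Under (A), this provides a $C^1$ function $U$ on $[0,\infty)$, with $\sigma=U'>0$, such that as $t\to\infty$
$$F(e^{U(t)})\sim e^{-t},\qquad \frac{\sigma(t+r)}{\sigma(t)}\to e^{\gamma r},\qquad \frac{U(t+r)-U(t)}{\sigma(t)}\to\psi(r),\tag{5}$$
locally uniformly in $r$. Slow variation of $F$ forces $\sigma(t)\to\infty$. Hence, for every $A>0$,
$$U(t+r)-U(t)\ge Ar-C_A\qquad(t,r\ge0).\tag{6}$$
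Potter's bounds and Karamata's theorem [16] give, for each $\gamma'>\gamma$,
$$U(t+r)-U(t)\le C\sigma(t)e^{\gamma'r}\qquad(t\text{ large},\ r\ge0),\tag{7}$$
$$\mathbb E\big[|a_0|;\,|a_0|\le x\big]=o(xF(x))\qquad(x\to\infty).\tag{8}$$

**The two sides.** We read the polynomial from both ends. On the *inner side*, $b_i$ denotes the coefficient of $x^i$ in $K_n(x)$, and $w_t=e^{\kappa t}$. On the *outer side*, $b_i$ denotes the coefficient of $x^i$ in $x^nK_n(1/x)$, and $w_t=n^\kappa$. Since $n$ is even, the parity of an index is the same from either end. On each side put
$$T=\lfloor\log n\rfloor-10,\qquad W_t(r)=w_te^{U(t+r)},\qquad u_t=\sigma(t)e^{-t}.$$
By (5), $u_t$ decreases along large integers $t$.

At scale $t$, represent the index $i$ by the point
$$(s_i,Y_i)=\Big(ie^{-t},\ \frac{\log(|b_i|/W_t(0))}{\sigma(t)}\Big),$$
with the mark $(\operatorname{sgn}b_i,\,(-1)^i\operatorname{sgn}b_i)$. Then
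$$|b_ix^i|=W_t(0)\,e^{\sigma(t)(Y_i-vs_i)}\qquad\text{when }|x|=e^{-vu_t}.\tag{9}$$

**Lemma 4.** *Fix $S>1$, and let $t\to\infty$ with $Se^t\le n/2$. Among the indices in $[e^t,Se^t]$, the marked points with $Y_i>0$ converge in law to $\Pi\cap([1,S]\times(0,\infty))$. The sum of $|b_i|/W_t(0)$ over the other indices tends to $0$ in probability.*

*Proof.* The deterministic factors in these $b_i$ equal $w_t$ up to bounded ratios, which do not affect a slowly varying tail. So (5) gives $e^t\,\mathbb P(Y_i>\psi(r))\to e^{-r}$ uniformly in $i$. The first claim follows from the Poisson limit theorem and the definition of $\omega$. By (8), the expectation of the remaining sum is $O(e^t)\cdot o(e^{-t})$. ∎

**Counting roots.** Let $f(x)=\sum_{i=0}^nb_ix^i$, and let $0=i_0<\dots<i_m=n$ be indices of nonzero coefficients. Let $P$ be the polygon with vertices $(i_j,\log|b_{i_j}|)$. Its $j$-th edge has horizontal length $\Delta_j=i_j-i_{j-1}$ and slope $v_j$. We call this edge *$\delta$-sharp* if
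$$\sum_{i_{j-1}<i<i_j}|b_i|e^{-P(i)}\le\delta,\qquad v_{j-1}-v_j\ge\frac1{\delta\Delta_j},\qquad v_j-v_{j+1}\ge\frac1{\delta\Delta_j},\tag{10}$$
where $v_0=\infty$ and $v_{m+1}=-\infty$.

**Lemma 5.** *There is an absolute constant $\delta>0$ with the following property. If all edges are $\delta$-sharp, then the real roots of $f$ are simple, and their number is the count of the marks of the vertices.*

This is the classical Newton polygon principle, compare [12, Lemma 2.1]. We need a version whose hypotheses are local and do not involve the degree, and we prove it in Appendix B. From now on $\delta$ is this constant, and we simply say *sharp*.

### B. Gap probability and partial survival: upper bound

**Proposition 6.** *Under (A), for $0\le z<1$, one has $\mathbb Ez^{N_n}\le n^{-\Theta(z)+o(1)}$.*

As in [8], we split the coefficients into blocks on a logarithmic scale. Here a single block can influence a positive fraction of all scales at polynomial cost, so this cost has to be tracked precisely.

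Fix $0<\lambda<\Theta(z)/2$. Then $\lambda<1-\gamma$ by (3), and $2\lambda\gamma<1-\gamma$. We can therefore choose $\rho>\gamma/(1-\gamma)$ and $\varepsilon\in(0,1)$ with
$$\lambda\rho_1<1,\qquad\text{where }\rho_1=\rho+\max\Big(\frac1{1-\varepsilon},\rho\Big).\tag{11}$$

**Blocks and cuts.** On each side let $B_0=\{0,1,2\}$ and $B_j=\{e^j\le i<e^{j+1}\}$ for $1\le j<T$. The remaining coefficients form one central block, which is called $B_T$ on both sides. This gives $2T+1$ independent blocks.

The *excess* $D(B_j)$ is the least integer $r\ge0$ such that the sum of the unweighted moduli $|a_i|$ of the block is at most $e^{U(j+r)}$. Truncation at this level, Markov's inequality, (5) and (8) give
$$\mathbb P(D(B)>r)\le Ce^{-r}.\tag{12}$$

Each side has *cuts* $t=1,\dots,T$, the cut $t$ lying between $B_{t-1}$ and $B_t$. Define
$$\operatorname{dist}(t,B_j)=\begin{cases}(1-\varepsilon)(t-j), & \text{same side, } j<t,\\ (j-t)/\rho, & \text{same side, } t\le j\le T,\\ (1-\varepsilon)(T-j)+(T-t)/\rho, & \text{opposite side, } j<T.\end{cases}$$
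Fix an integer $h\ge1$. A block $B$ *covers* the cut $t$ if $D(B)>h+\operatorname{dist}(t,B)$. A cut is *free* if no block covers it.

A block that covers a cut also covers all the cuts in between. If $D(B)=h+r$ with $r\ge1$, the number $n_B$ of cuts covered by $B$, on the two sides together, is at most $\rho_1r+2$. By (11) and (12),
$$\mathbb Ee^{\lambda n_B}\le1+Ce^{-h},\tag{13}$$
with $C$ independent of $h$.

**Lemma 7.** *There is $H=H(h)$ such that, at every sufficiently large free cut $t$,*
$$\sum_{i<e^t}|b_i|e^{-ui}\le W_t(H)e^{-ue^t}\quad(0\le u\le u_t),\qquad \sum_{i\ge e^t}|b_i|e^{-ui}\le W_t(H)e^{-ue^t}\quad(u\ge u_t).$$

The proof is in Appendix C.

**Roots produced between two cuts.** Let $t<t'=t+l$ be cuts on the same side, and put $g(x)=\sum_{e^t\le i<e^{t'}}b_ix^i$. Call a point $x$ with $0<|x|\le1$ *visible* if
$$|g(x)|>W_t(H)|x|^{e^t}+W_{t'}(H)|x|^{e^{t'}}.$$
Let $N_{t,l}$ be the number of sign changes of $g$ along the positive visible points, plus the number along the negative ones. Put $N_{t,0}=0$. The variable $N_{t,l}$ depends only on the blocks between the two cuts.

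Suppose that both cuts are free. By Lemma 7, every visible point satisfies $e^{-u_t}<|x|<e^{-u_{t'}}$, and at such a point the full polynomial has the sign of $g$. The full polynomial therefore has at least $N_{t,l}$ distinct real roots in this range.

Now fix $l$ and let $t\to\infty$. Use Lemma 4, in a coupling where the convergence is almost sure. The two terms in the definition of visibility correspond to the two extra points in the definition of $\nu(l,H)$. Suppose that a point of $\Pi$ is the strict maximizer at $v$. By (9) and $\sigma(t)\to\infty$, the points $\pm e^{-vu_t}$ are eventually visible, and the signs of $g$ there are given by the mark of this point.

By (2), it follows that $\limsup_t\mathbb Ez^{N_{t,l}}\le4\,\mathbb Ep(z)^{\nu(l,H)}$. Lemma 2 then gives a constant $C_1=C_1(h)\ge1$ with the following property. For every $\ell$ there is $t_0$ such that
$$\mathbb Ez^{N_{t,l}}\le C_1e^{-\lambda(l+1)}\qquad(0\le l<\ell,\ \ t_0\le t\le T-l).\tag{14}$$

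*Proof of Proposition 6.* Take $t_0$ large. On each side, group the cuts $t\ge t_0$ into disjoint windows of $\ell$ consecutive cuts, leaving fewer than $\ell$ over. In each window that contains a free cut, call the interval from its first to its last free cut a *piece*. There are at most $(\ell^2+1)^{2T/\ell}$ possible patterns of pieces.

Fix a pattern, and let $\mathcal S$ be the set of cuts in the windows that belong to no piece. If the pattern occurs, then $N_n\ge\sum N_{t,l}$, where the sum runs over the pieces. Also, every cut in $\mathcal S$ is covered by a block lying outside all pieces. Indeed, a block inside a piece cannot cover a cut beyond the free endpoints of that piece.

The event that the outside blocks cover $\mathcal S$ is independent of the variables $N_{t,l}$, which are mutually independent. By (13), its probability is at most $e^{-\lambda|\mathcal S|}(1+Ce^{-h})^{2T+1}$. Moreover $|\mathcal S|+\sum(l+1)\ge2(T-t_0-\ell)$. Using (14) and summing over patterns, we get
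$$\mathbb Ez^{N_n}\le\big(C_1(\ell^2+1)\big)^{2T/\ell}\,(1+Ce^{-h})^{2T+1}\,e^{-2\lambda(T-t_0-\ell)}.$$
Take logarithms and divide by $\log n$. Then let $n\to\infty$, $\ell\to\infty$, $h\to\infty$ and $\lambda\uparrow\Theta(z)/2$, in this order. ∎

### C. Probability of $k$ real roots: lower bound and large deviation function

**Proposition 8.** *Assume (A). Suppose that $\pi(\ell,k)>0$ and $0<\eta<1$. Let $k_n\ge0$ be even integers with $k_n/\log n\to2\eta k/\ell$. Then*
$$\limsup_{n}\frac{-\log q_{k_n}(n)}{\log n}\le-\frac{2\eta}{\ell}\log\big(c_0\pi(\ell,k)\big)+(1-\eta)\Gamma .$$
*Here $c_0>0$ is an absolute constant. If $\gamma>0$ then $\Gamma=(1-\gamma)/\gamma$. If $\gamma=0$ then $\Gamma$ is a finite constant independent of $\ell,k,\eta$.*

*Proof.* We build a polygon with sharp edges and count $k_n$, and apply Lemma 5.

**Anchors.** An *anchor at $t$* is an even index $i\in[e^t,2e^t]$ with $b_i\in[W_t(3),W_t(4)]$. Its mark is $(+,+)$. As $t\to\infty$, the sum over $i$ of the probability that $i$ is an anchor tends to $\omega(e^{-3}-e^{-4})/2$.

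Fix the positions and values of two anchors, at $t$ and at $t+\ell\le T$. We say that they are joined by a *link of type $(\ell,k)$* if the concave majorant of the points $(i,\log|b_i|)$ from one anchor to the other has count $k$ and only sharp edges. In (10) we take $u_t$ as the slope preceding its first edge, and $u_{t+\ell}$ as the slope following its last edge. With this convention, all edges remain sharp when links are concatenated.

For large $t$, such a link has probability at least $\pi(\ell,k)/2$, uniformly in the anchors. By compactness, it suffices to check this along sequences for which the rescaled anchors converge. Their limits satisfy (4). Couple as in Lemma 4, and suppose that the event defining $\pi(\ell,k)$ occurs.

Almost surely the limiting points are in general position. Since $u_{t+\ell}/u_t\to e^{-(1-\gamma)\ell}$, each product of a slope difference and a length in (10) is at least a positive multiple of $\sigma(t)$, and so tends to infinity. The finitely many points with $Y_i>0$ that are not vertices lie below the polygon by a positive multiple of $\sigma(t)$. The other coefficients are negligible by Lemma 4. Hence all edges are eventually sharp, and the claim follows from Fatou's lemma.

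**The chain of links.** Let $M=\lfloor k_n/(2k)\rfloor$ if $k>0$, and $M=\lfloor\eta T/\ell\rfloor$ if $k=0$. Then $M\ell=\eta T+o(T)$, and $M'=(k_n-2Mk)/2$ is a nonnegative integer of size $o(T)$.

On each side, start with an anchor at a large fixed integer $t_0$, and place $M$ links of type $(\ell,k)$. Then place $M'$ links of type $(\ell_0,2)$ on the inner side, and $M'$ links of type $(\ell_0,0)$ on the outer side. The total count is $k_n$.

If $\gamma>0$ we stop here, and the last anchors are at $t_*=\eta T+o(T)$. If $\gamma=0$ we add links of type $(\ell_0,0)$ on both sides until $T-\ell_0<t_*\le T$. These links and their anchors cost a factor $n^{-(1-\eta)\Gamma+o(1)}$ at most, with $\Gamma=-(2/\ell_0)\log(c_0\pi(\ell_0,0))$.

**The two end edges.** Fix $x_0$ with $F(x_0)<1/2$. On each side, require the unweighted end coefficient to lie in $[e^{U(t_0/2)},e^{U(t_0/2+1)}]$. Require the other unweighted coefficients before the first anchor to have modulus at most $x_0$. The probability of this is bounded below independently of $n$.

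By (6), for large $t_0$ we have $b_0\le W_{t_0}(0)$, and the intermediate $|b_i|$ sum to at most $\delta b_0$. The edge from the index $0$ to the first anchor has slope at least $(U(t_0+3)-U(t_0))/(2e^{t_0})\ge1.4\,u_{t_0}$. Its length is at least $e^{t_0}$. So it is sharp, and its count is $0$.

**The central vertex.** Write $u=u_{t_*}$ and $\sigma=\sigma(t_*)$, so that $un\ge e^{10}\sigma$. Between the two last anchors, the deterministic factors agree up to a ratio $e^{o(\sigma)}$. Indeed, the ratio is bounded if $\gamma=0$, while $\sigma=n^{\gamma\eta+o(1)}$ if $\gamma>0$.

We require an even index $i_*\in[n/3,2n/3]$ with
$$a_{i_*}>0,\qquad \log a_{i_*}-U(t_*)\in[un/20,\ un/10].$$
Consider the sum of these probabilities over $i_*$. If $\gamma=0$, it is bounded below, by (5) and because $un/\sigma$ stays in a compact subset of $(0,\infty)$. If $\gamma>0$, then $un=n^{1-(1-\gamma)\eta+o(1)}$ is much larger than $U(t_*)$. The tail of $\log|a_0|$ is then regularly varying of index $-1/\gamma$, so the sum equals
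$$n\,(un)^{-1/\gamma+o(1)}=n^{-(1-\eta)(1-\gamma)/\gamma+o(1)}.$$

Join $i_*$ to the two last anchors. After the deterministic factor is removed, these anchors have heights between $U(t_*)+2\sigma$ and $U(t_*)+e^4\sigma$. Seen from its own side, each new edge thus has slope in $[u/20,u/2]$ and length at least $n/4$. The slope conditions in (10) follow, and both edges have count $0$.

It remains to satisfy the first condition in (10). Under a new edge, the inequality $|b_i|\le e^{P(i)}$ says that the unweighted coefficient has modulus at most some number $x_i$. We have
$$\log x_i\ge U(t_*)+\sigma e^j/20\qquad\text{for }e^{t_*+j}\le i<e^{t_*+j+1},\ j\ge0.$$
Choose $\gamma<\gamma'<1$. Then (5) and (7) give $F(x_i)\le Ce^{-t_*-j/\gamma'}$, and so $\sum_iF(x_i)\le C$. All these inequalities therefore hold together with probability at least $c$. Given that they do, $\sum_i|b_i|e^{-P(i)}$ has expectation $o(\sum_iF(x_i))=o(1)$, by (8). So both edges are sharp with probability bounded below.

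**Summation.** Given the positions and values of the anchors and of the central vertex, the remaining requirements involve disjoint sets of coefficients. Different positions give disjoint events, because the anchor at $t$ is the unique maximizer of $\log|b_i|-u_ti$ and the central vertex is the unique maximizer of $|b_i|$. We may therefore multiply the estimates and sum over positions. Each link of type $(\ell,k)$, with one anchor, contributes at least $c_0\pi(\ell,k)$. This gives the stated bound. ∎

*Proof of Theorems 1 and 2.* Proposition 6 and the inequality $q_k(n)\le z^{-k}\mathbb Ez^{N_n}$, valid for $0<z\le1$, give all the upper bounds. The case $z=1$ is trivial.

For the lower bounds, let $k_n/\log n\to y$ with $0<y<y(z)$. Apply Proposition 8 to the pairs of Lemma 3(ii), with $\eta=y\ell/(2k)$. Letting $\ell\to\infty$, we obtain
$$\limsup_n\frac{-\log q_{k_n}(n)}{\log n}\le y\log z+\eta\,\Theta_0(z)+(1-\eta)\Gamma,\qquad \eta=\frac{y}{y(z)}.\tag{15}$$

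For $y=0$ the same bound holds with $z=0$, without its first term, and for every $\eta\in(0,1)$. Let $\eta\to1$, or $\eta\to0$ if $\Theta_0(0)>(1-\gamma)/\gamma$. This gives the bound $\Theta(0)=\varphi(0)$.

For $0<y\le y_*$, let $z_y\in(0,1]$ solve $y(z_y)=y$. Letting $z\downarrow z_y$ in (15) gives the bound
$$y\log z_y+\Theta_0(z_y).\tag{16}$$
If $\Theta_0(z_y)=\Theta(z_y)$, this is at most $\varphi(y)$. Otherwise $\gamma>0$, and there is $z_c\in(z_y,1)$ with $\Theta_0(z_c)=\Gamma$. Then (15) at $z=z_c$ gives the bound $y\log z_c+\Theta(z_c)\le\varphi(y)$. This proves Theorem 2, and with it Theorem 1 for $z=0$.

Let $0<z<1$. The inequality $\mathbb Ez^{N_n}\ge z^{k_n}q_{k_n}(n)$ and the bound (16) at $y=y(z)$ give $\mathbb Ez^{N_n}\ge n^{-\Theta_0(z)-o(1)}$. If $\gamma>0$, we also have $\mathbb Ez^{N_n}\ge q_0(n)\ge n^{-(1-\gamma)/\gamma-o(1)}$. This proves Theorem 1. ∎

The upper bounds count distinct roots, and the lower bounds produce simple ones. Both theorems therefore also hold when roots are counted with multiplicity.

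**The transition.** Put $\beta=1/\gamma$ and substitute $\chi=(\beta-1)/2$ in (3). One finds that $\Theta_0(z)>\beta-1$ exactly when $\beta<2$ and $(3-\beta)(2-\beta)>4p(z)$. For balanced tails $4p(z)=(1+z)^2$, and $z=0$ gives $\beta_c=(5-\sqrt5)/2$. For balanced tails and $\beta<\beta_c$, the large deviation function has a straight part:
$$\varphi(y)=\beta-1+y\log z_c\quad\text{for }0\le y\le y(z_c),\qquad z_c=\sqrt{(3-\beta)(2-\beta)}-1 .$$

### D. Power-law tails of small index

*Proof of Corollary 3.* Let $F$ be regularly varying of index $-\alpha$, with $\alpha\le1/4$. We can choose $U$ so that (5) holds with $\gamma=0$, with $\sigma(t)\to1/\alpha$, and with $1/(2\alpha)\le\sigma\le2/\alpha$ everywhere. We apply Sections III-B and III-C with $\gamma=0$, $\omega=1/2$ and $z=0$, and check how they depend on the law.

The bound (7) holds with a constant independent of the law. The bound (6) holds with $C_A=0$ once $\alpha\le1/(2A)$, and only finitely many values of $A$ are used. Karamata's theorem replaces the factor $o(1)$ in (8) by $\alpha/(1-\alpha)+o(1)$. Also $F(Cx)/F(x)\to C^{-\alpha}$.

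Consequently (5), (8), Lemma 4 and the relation $\sigma(t)\to\infty$ hold along any sequence of laws with $\alpha\to0$, provided that $t$ and $x$ grow fast enough along the sequence. Arguing by contradiction, each estimate proved above for large $t$ holds for all small $\alpha$ and all $t$ above a threshold that depends on the law. The constant in (12) is independent of the law except for finitely many blocks. These blocks change the final bound of Section III-B by a factor independent of $n$.

Given $\varepsilon_0$, we can therefore fix $\lambda,\rho,\varepsilon,h,H,\ell$ in Section III-B, and $\ell,\ell_0,\eta$ in Section III-C, independently of the law. We fix them so that both resulting exponents are within $\varepsilon_0/2$ of $\Theta(0)=1$. We then choose $\alpha_0$, and finally $t_0$. The threshold $t_0$ and the probability of the end edges depend on the law but not on $n$, so they do not affect the exponents. ∎

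## IV. Conclusions and perspectives

Under Assumption (A), the probability that a generalized Kac polynomial has few real roots is set by a competition between two mechanisms. In the first, the Newton polygon behaves atypically at every scale, at a cost given by the renewal equation (3). In the second, one huge coefficient hides many scales on both sides at once. Their crossing produces the transition at $\beta_c$ and the straight part of $\varphi$.

Several questions are not settled here. Our results determine exponents, not amplitudes. For $y>y_*$, (15) still gives a lower bound on $q_k(n)$, but we have not proved a matching upper bound. That would require controlling the extra roots caused by near cancellations between comparable terms. Finally, Corollary 3 identifies the limiting exponent for power-law tails as $\alpha\to0$, but gives no formula at fixed $\alpha$. An exact value for Cauchy coefficients would be of particular interest.

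## Appendix A: Estimation of $\pi(\ell,k)$

**Proof of Lemma 3(i).** Let $\ell\ge4$. By (4) and $\psi(3)\ge3$, the chord $Z_0Z'$ has slope at least
$$\frac{\psi(\ell+3)-\psi(\ell)}{2e^\ell}\ge\frac32e^{-(1-\gamma)\ell}.\tag{17}$$
For a large fixed $\ell=\ell_0$, its slope is also at most $1/2$. The region above the chord has mass at most $2e^{\ell_0}$. If it is empty, the count is $0$. If it contains exactly one point, lying just above the middle of the chord and marked $(+,-)$, then the slopes are admissible and the count is $2$. Both probabilities are bounded below uniformly over (4).

**Proof of Lemma 3(ii).** Write $p=p(z)$ and $\chi=\chi(z)$. Use Lemma 1 with $\tau_0=1$, for which the conditioning event has probability bounded below. Run $m$ steps, and put
$$G=\sum_{j=1}^m(1+E_j)(1+r_m-r_{j-1})e^{-(1-\gamma)(r_m-r_{j-1})}.$$
We have $\tau_j\le\sum_{i\le j}(1+E_i)e^{(1-\gamma)r_{i-1}}$ and $s_j-s_{j-1}=\tau_j(\psi(r_j)-\psi(r_{j-1}))$. Sum over $j$, and use $\psi(r_m)-\psi(r)\le(r_m-r)e^{\gamma r_m}$ for $r\le r_m$. This gives
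$$\tau_m\le Ge^{(1-\gamma)r_m},\qquad s_m\le2+Ge^{r_m}.\tag{18}$$

Let $\tilde{\mathbb P}$ be obtained by multiplying the density of each $\zeta_j$ by $pe^{\chi\zeta}$. By (3) it is a probability. Let $\mu$ be the new mean of $\zeta$. A geometric series shows that $\tilde{\mathbb E}G$ is bounded in $m$. So, for a suitable $G_0$ and large $m$, the event
$$G\le G_0,\qquad |r_m-r_0-\mu m|\le m^{2/3}$$
has $\tilde{\mathbb P}$-probability at least $1/2$. Hence there is an integer $L=\mu m+o(m)$ such that the event $\mathcal E=\{G\le G_0,\ L\le r_m-r_0<L+1\}$ satisfies $\tilde{\mathbb P}(\mathcal E)\ge1/m$. Undoing the change of measure,
$$\mathbb P(\mathcal E)\ge c\,m^{-1}p^{-m}e^{-\chi L}.\tag{19}$$
The event $\mathcal E$ involves only the $E_j$ and the $\zeta_j$, so $L$ does not depend on $Z_0$ or $Z'$.

Put $\ell=L+A$, where $A\ge5$ is an integer to be fixed. On $\mathcal E$ we have $r_m\in[\ell-A+3,\ell-A+5]$. By (18), for large $A$ and $m$,
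$$s_m\le e^\ell/2,\qquad 1/\tau_m\ge G_0^{-1}e^{(1-\gamma)(A-5)}e^{-(1-\gamma)\ell}.$$
The slope of $Z_mZ'$ is at least the bound in (17), and at most $2e^4(A+1)e^{-(1-\gamma)\ell}$. Fix $A$, independently of $m$, so large that this last quantity is smaller than the lower bound for $1/\tau_m$.

Given the first $m$ steps, with probability at least $\exp(-2e^A)$ there is no point of $\Pi$ with $s_m<s<2e^\ell$ and $r>r_m$. The vertices of the majorant are then exactly $Z_0,\dots,Z_m,Z'$, and all its slopes are admissible.

The marks are independent of this geometry. Let $X'_m$ be the count of $m$ independent marks with $(+,+)$ added at both ends, so that $|X'_m-X_m|\le4$.

Let $z>0$. By (2) and the differentiability of $p$, the ratio $X'_m/m$ converges in probability to $zp'(z)/p(z)$ under the law tilted by $z^{X'_m}$. Since $X'_m$ takes $O(m)$ values, there is $k$ with
$$k/m\to zp'(z)/p(z),\qquad z^k\,\mathbb P(X'_m=k)=p^me^{o(m)}.\tag{20}$$
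For $z=0$, (20) holds with $k=0$, because $\mathbb P(X'_m=0)=(\omega/2)^m=p(0)^m$.

Multiplying (19) and (20) gives $z^k\pi(\ell,k)\ge e^{-\chi\ell-o(\ell)}$. Differentiating (3) gives $p'/p=-\mu\chi'$, and hence $2k/\ell\to-2z\chi'(z)=y(z)$. ∎

## Appendix B: Calculation of the number of real roots for a sharp polygon

We prove Lemma 5. Fix an edge $j$, and let $P_j$ be its affine extension. Put $\xi_i=(i-i_{j-1})/\Delta_j$ and $\beta_i=|b_i|e^{-P_j(i)}$. For $l\ge1$ and $i_{j+l-1}<i\le i_{j+l}$, (10) gives
$$P_j(i)-P(i)=\sum_{r=j}^{j+l-1}(v_r-v_{r+1})(i-i_r)\ge\frac{\xi_i-1+(l-2)_+}{\delta}.$$
At the vertex $i=i_{j+l}$, the same sum is also at least $l/\delta$. For $\delta\le1/4$ we deduce
$$\sum_{i>i_j}\beta_ie^{2|\xi_i|}\le e^2\sum_{l\ge1}\Big(\delta e^{-(l-2)_+/\delta}+e^{-l/(2\delta)}\Big)=O(\delta).$$
The indices $i<i_{j-1}$ are treated symmetrically. Choose $\delta$ so that the two sums together are less than $1/4$.

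On either half-axis, consider the window $\log|x|=-v_j+w/\Delta_j$ with $|w|\le1$. There, up to a positive factor, $f(x)$ equals
$$\pm1\pm e^w+R(w),\qquad |R|<\tfrac14,\quad |R'|<\tfrac14 .$$
The two signs are those of the monomials $i_{j-1}$ and $i_j$ on this half-axis. If they agree, the window contains no root. If they differ, the expression changes sign and its derivative does not vanish, so the window contains exactly one root, which is simple.

At $w=-1$ the monomial $i_{j-1}$ exceeds the sum of the moduli of all the others. At $w=1$ the monomial $i_j$ does. By (10), the windows of successive edges are disjoint and ordered.

The function $\sum_{i\ne i_j}|b_i|\,|x|^{i-i_j}$ is convex in $\log|x|$. So the monomial $i_j$ dominates throughout the gap between the windows $j$ and $j+1$. By monotonicity, the constant term dominates before the first window, and the leading term after the last. Hence there are no other real roots. ∎

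## Appendix C: Estimates at a free cut

We prove Lemma 7. Let $t$ be a free cut.

**Coefficients before the cut.** For $j<t$ we have $j+D(B_j)\le t+h-\varepsilon(t-j)$. The deterministic factors in $B_j$ are at most $Cw_te^{|\kappa|(t-j)}$. By (6) with $A=(|\kappa|+1)/\varepsilon$,
$$\sum_{i<e^t}|b_i|\le Cw_t\sum_{j<t}e^{|\kappa|(t-j)+U(t+h-\varepsilon(t-j))}\le CW_t(h).\tag{21}$$
If $H\ge h+2$ and $t$ is large, then (5) shows that this is at most $W_t(H)e^{-\sigma(t)}$. Since $ue^t\le\sigma(t)$ for $u\le u_t$, the first inequality follows.

**Coefficients after the cut.** The computation (21), made at the center, shows that the moduli of the coefficients on the opposite side sum to at most $CW_T(h+(T-t)/\rho)$. Seen from the side of the cut, all their indices are at least $e^T$. On the side of the cut, the block $B_{t+m}$ has excess at most $h+m/\rho$. For $u\ge u_t$ we therefore have
$$\sum_{i\ge e^t}|b_i|e^{-u(i-e^t)}\le Cw_t\sum_{m\ge0}\exp\Big(|\kappa|m+U\big(t+h+m+m/\rho\big)-\sigma(t)(e^m-1)\Big).$$

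Since $\rho>\gamma/(1-\gamma)$, we can choose $\gamma'>\gamma$ with $\gamma''=\gamma'(1+1/\rho)<1$. By (7), the right side is at most
$$CW_t(0)\sum_{m\ge0}\exp\Big(|\kappa|m+\sigma(t)\big(C_he^{\gamma''m}-e^m+1\big)\Big)\le W_t(0)\,e^{C'_h\sigma(t)}$$
for large $t$. By (5), this is at most $W_t(H)$ when $H\ge C'_h+1$ and $t$ is large. ∎
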